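# Quasi-Newton Iteration in Deterministic Policy Gradient under Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the Quasi-Newton deterministic policy gradient iteration converges when the noise is small and the policy class does not contain the optimal policy. We consider a horizon $T$ and policies that can match Taylor polynomials of degree $m$ along a trajectory. The approximate Hessian becomes singular as the noise level $\sigma$ vanishes, but the iteration has a smooth limit. The limit converges superlinearly, with an explicit order that depends only on $m$ and $T$ and is exact for almost every polynomial problem. For affine policies, the order decreases from $\sqrt3$ at $T=2$ to the golden ratio. Quadratic convergence requires degree $\log_2T+O(1)$. With noise, the superlinear phase is followed by linear convergence with a factor of order $\sigma^m$. The region of convergence does not shrink with $\sigma$, whereas the exact Hessian is singular within distance $O(\sigma)$ of the solution.

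## I. INTRODUCTION

Deterministic policy gradient methods tune a feedback law for a Markov Decision Process (MDP) using derivatives of its action-value function [2]. Kordabad, Esfahani, Cai and Gros [1] split the Hessian of the performance into a model-free part $H$ and a remainder $\Lambda$. They showed that $\Lambda$ vanishes at the solution if the policy class is *rich*, meaning that it contains the optimal policy. Steps based on $H$ then converge superlinearly.

In control applications, the policy is often a simple feedback law for a nonlinear plant, as in the cart-pendulum simulation of [1]. Such a class is usually not rich. Under small noise, however, the state stays near one trajectory, where an affine law is almost as good as any other. It is natural to ask whether small noise can replace richness. The Hessian formula does not settle this, because $H$ degenerates as the noise vanishes and $\Lambda$ differentiates a density that collapses to a point.

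The Gauss-Newton and actor-critic extensions of [1] also rely on richness [3], [4], and a related condition is used for stochastic policies in [5]. Policy iteration over all feedback laws is a Newton method and converges quadratically under regularity assumptions [6], [7]. Differential Dynamic Programming (DDP) converges quadratically with affine laws [8], [9], but it uses a model to improve the later stages before the earlier ones. The iteration of [1] improves all stages from one critic. A related model-free scheme was given a bound on the improvement per step in [10]. Small-noise expansions of the cost were developed in [11], [12]. We know of no result on the order of the one-critic iteration in this regime. The closest phenomenon that we know is Moser's Newton-like method, where a lagging inverse produces the golden ratio as the order (see [13]).

In this paper, we first construct the zero-noise limit of the unmodified iteration of [1]. Then we compute its order and prove that this order is generically exact. Finally, we return to positive noise and compare $H$ with the exact Hessian.

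## II. HESSIAN OF THE POLICY PERFORMANCE UNDER SMALL NOISE

Consider the episodic MDP

$$s_0=x_0+\sigma\xi_0,\qquad s_{t+1}=f_t(s_t,a_t)+\sigma\xi_{t+1},\qquad J=\mathbb E\sum_{t=0}^{T-1}\ell_t(s_t,a_t),\tag{1}$$

where $s_t\in\mathbb R^{n_s}$, $a_t=\pi_t(s_t)\in\mathbb R^{n_a}$, and the $\xi_t$ are independent standard Gaussian vectors. A discount factor can be included in $\ell_t$. The policy $\pi=(\pi_0,\dots,\pi_{T-1})$ lies in a finite-dimensional linear space $\Pi$, and we identify it with its coordinate vector $\theta$.

Let $V_t$ and $Q_t$ be the value and action-value functions of $\pi$. We write $g_t(s)$, $G_t(s)$, $B_t(s)$ and $F_t(s)$ for $\nabla_aQ_t$, $\nabla_a^2Q_t$, $\partial_af_t$ and $f_t$ evaluated at $(s,\pi_t(s))$. The *nominal trajectory* of $\pi$ is $x_{t+1}=F_t(x_t)$.

**Assumption 1.** The functions $f_t$, $\ell_t$ and the elements of $\Pi$ are smooth, and each of their derivatives grows at most polynomially.

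This allows differentiation under the expectation. For $\sigma\ne0$, the decomposition of [1] reads $\nabla^2J=H+\Lambda$, where for $\delta\in\Pi$

$$\begin{aligned}\nabla J[\delta]&=\sum_t\mathbb E[\delta_t^\top g_t],\qquad H[\delta,\delta]=\sum_t\mathbb E[\delta_t^\top G_t\delta_t],\\ \Lambda[\delta,\delta]&=\frac2\sigma\sum_{t<\tau}\mathbb E\big[(\xi_{t+1}^\top B_t\delta_t)(\delta_\tau^\top g_\tau)\big].\end{aligned}\tag{2}$$

Here a function with index $t$ is evaluated at $s_t$. To verify (2), perturb each $\pi_t$ by $\alpha_t\delta_t$. Then $\partial J/\partial\alpha_\tau=\mathbb E[\delta_\tau^\top g_\tau]$, and differentiating again in $\alpha_\tau$ gives the terms of $H$. An earlier $\alpha_t$ enters only through the transition density of $s_{t+1}$, whose logarithmic derivative is $\xi_{t+1}^\top B_t\delta_t/\sigma$.

The Quasi-Newton iteration with unit step is

$$\theta_{k+1}=\Phi_\sigma(\theta_k),\qquad \Phi_\sigma(\theta)=\theta-H(\theta)^{-1}\nabla J(\theta).\tag{3}$$

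**Assumption 2.** For $\sigma=0$, the cost as a function of $(a_0,\dots,a_{T-1})$ has a local minimizer $a^\star$ with a positive definite Hessian. Its state trajectory is $x^\star$.

This is the usual second-order condition. Eliminating $a_{T-1},a_{T-2},\dots$ by the implicit function theorem gives smooth functions $\pi_t^\star$ and $V_t^\star$ near $x_t^\star$. With $V_T^\star=0$ and $Q_t^\star=\ell_t+V_{t+1}^\star\circ f_t$, they satisfy

$$\nabla_aQ_t^\star(s,\pi_t^\star(s))=0,\qquad V_t^\star(s)=Q_t^\star(s,\pi_t^\star(s)).$$

The matrix $G_t^\star=\nabla_a^2Q_t^\star(x_t^\star,a_t^\star)$ is a Schur complement in the Hessian block of $(a_t,\dots,a_{T-1})$, so it is positive definite. We put $B_t^\star=\partial_af_t(x_t^\star,a_t^\star)$.

**Definition 1.** Let $\mathcal P$ be the space of $T$-tuples of polynomial maps $\mathbb R^{n_s}\to\mathbb R^{n_a}$ of degree at most $m$. The *jet* $\mathcal T_x\pi\in\mathcal P$ consists of the degree-$m$ Taylor polynomials of $y\mapsto\pi_t(x_t+y)$.

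**Assumption 3.** For some $m\ge1$, the map $\mathcal T_{x^\star}:\Pi\to\mathcal P$ is bijective.

Assumption 3 takes the place of richness and asks nothing of $\pi^\star$. It always holds for time-varying polynomial policies of degree at most $m$, and $m=1$ gives affine feedback. It also covers time-invariant features that uniquely solve the Hermite interpolation problem at the points $x_t^\star$.

Let $\pi^\circ\in\Pi$, with coordinates $\theta^\circ$, have the same jet as $\pi^\star$ along $x^\star$. For $\sigma=0$ and $\pi$ near $\pi^\circ$, put $e_t=\pi_t-\pi_t^\star$ and $W_t=V_t-V_t^\star$. The advantage $A_t(s,e)=Q_t^\star(s,\pi_t^\star(s)+e)-V_t^\star(s)$ is $O(|e|^2)$, and the Bellman equations give

$$W_t=A_t(\cdot,e_t)+W_{t+1}\circ F_t,\qquad Q_t=Q_t^\star+W_{t+1}\circ f_t.\tag{4}$$

At $\pi^\circ$ we have $W_t=O(|s-x_t^\star|^{2m+2})$, and therefore

$$G_t(x_t^\star)=G_t^\star,\qquad g_t=G_t^\star(\pi_t^\circ-\pi_t^\star)+O(|s-x_t^\star|^{m+2}).\tag{5}$$

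At $\sigma=0$, the form $H$ sees only the values $\delta_t(x_t)$ and is singular. The next theorem shows that (3) nevertheless has a limit. It adapts the classical fact that least-squares fits on shrinking sets tend to Taylor polynomials [14].

**Theorem 1 (Zero-Noise Limit).** Under Assumptions 1–3, there is a neighbourhood of $(\theta^\circ,0)$ in which $H\succ0$ for $\sigma\ne0$ and $\Phi_\sigma(\theta)$ extends to a smooth function of $(\theta,\sigma)$, even in $\sigma$. The policy $\pi^+=\Phi_0(\pi)$ is determined by

$$\mathcal T_x\pi^+=\mathcal T_x(\pi-G^{-1}g),\tag{6}$$

where $x$ is the nominal trajectory of $\pi$.

*Proof.* Call a function of $(\theta,\sigma,\xi)$ *tame* if it is smooth and each derivative is polynomially bounded in $\xi$, locally uniformly in $(\theta,\sigma)$. Tame functions have smooth expectations. By Assumption 1 and Taylor's formula, $g_t(s_t)$, $G_t(s_t)$ and $z_t=(s_t-x_t)/\sigma$ are tame. At $\sigma=0$,

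$$z_0=\xi_0,\qquad z_{t+1}=DF_t(x_t)z_t+\xi_{t+1},$$

so each $z_t$ is a nondegenerate Gaussian vector.

For $p\in\mathcal P$, let $Sp=\mathcal T_x^{-1}(p(\cdot/\sigma))\in\Pi$ and $\tilde p_t=(Sp)_t(s_t)$. The operator $\sigma^mS$ is smooth in $(\theta,\sigma)$. Hence $\tilde p_t-p_t(z_t)$, a Taylor remainder of order $m+1$, is $\sigma$ times a tame function. It follows that $\tilde H[p,q]=H[Sp,Sq]$ extends smoothly to $\sigma=0$. Its value at $(\theta^\circ,0)$ is $\sum_t\mathbb E[p_t(z_t)^\top G_t^\star q_t(z_t)]$, which is positive definite.

Let $\hat\Delta\in\Pi$ have the jet $-\mathcal T_x(G^{-1}g)$. It is smooth in $(\theta,\sigma)$. The function $G_t\hat\Delta_t+g_t$ has zero jet at $x_t$, so its value at $s_t$ is $\sigma^{m+1}R_t$ with $R_t$ tame. By (2),

$$-H^{-1}\nabla J=\hat\Delta+\sigma^{m+1}Su,\qquad \tilde H[p,u]=-\sum_t\mathbb E[\tilde p_t^\top R_t]\quad\text{for all }p\in\mathcal P.\tag{7}$$

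Thus $u$ is smooth, and $\sigma^{m+1}Su$ is smooth and vanishes at $\sigma=0$. Finally, changing the sign of $\sigma$ does not change the MDP. ∎

## III. ORDER OF THE QUASI-NEWTON POLICY IMPROVEMENT

By (4), the critic error is quadratic in $e$, and the improvement step differentiates it once. The new Taylor coefficient of order $j$ therefore contains a product of old coefficients of orders $0$ and $j+1$. The coefficient of order $m+1$ does not become small. The following recursion records this effect.

**Definition 2.** For $\lambda\in[1,2]$, set $w_n(j)=0$ for $j>m$, and for $0\le j\le m$ set

$$w_1(j)=\frac{m+1-j}{\lambda},\qquad w_{n+1}(j)=\frac1\lambda\min\{m+1-j,\ w_n(0)+w_n(j+1)\}.\tag{8}$$

The number $\lambda_{m,T}$ is the largest $\lambda\in[1,2]$ for which $w_T(0)\ge1$.

Each $w_n(0)$ is continuous and strictly decreasing in $\lambda$, and it equals $m+1$ at $\lambda=1$. Hence $\lambda_{m,T}>1$. Also $w_{n+1}\le w_n$, because $w_2\le w_1$ and the recursion is monotone.

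**Lemma 1.** Let $\lambda=\lambda_{m,T}$ and $\omega_t=w_{T-t}$. Then $\omega_t\le\omega_{t+1}$ and $\omega_0(0)\ge1$, with $\omega_0(0)=1$ if $\lambda<2$. Each $\omega_t$ is concave on $\{0,\dots,m+1\}$, its decrements there lie in $(0,1/\lambda]$, and $\omega_t(m)=1/\lambda$.

*Proof.* Only the last sentence needs proof, and it holds for $w_1$. Suppose it holds for $w_n$ with $n<T$. On $\{0,\dots,m\}$, the sequence $\lambda w_{n+1}$ is the minimum of two concave sequences with decrements in $(0,1]$, so it has these properties too. Its value at $m$ is $\min\{1,w_n(0)\}=1$. The final decrement is therefore $1$, which preserves concavity. ∎

**Theorem 2 (Superlinear Convergence without Richness).** Under Assumptions 1–3, let $\lambda=\lambda_{m,T}$. There is a constant $C$ such that, for all $\theta$ near $\theta^\circ$ and all $k\ge0$,

$$\|\Phi_0^k(\theta)-\theta^\circ\|\le\big(C\|\theta-\theta^\circ\|\big)^{\lambda^k/(m+1)}.\tag{9}$$

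*Proof.* The proof is in Appendix A. ∎

To state the converse, fix $n_s,n_a,m,T$ and $d\ge2m+2$, and let $\Pi$ be the time-varying polynomial policies of degree at most $m$. Consider all problems in which $f_t$ and $\ell_t$ are polynomials of degree at most $d$ and Assumption 2 holds. After a translation, $x^\star=0$, $a^\star=0$ and $f_t(0,0)=0$. Stationarity expresses each $\nabla_a\ell_t(0,0)$ as a polynomial in the remaining coefficients. These form a vector $\zeta$ that ranges over an open set $Z_+\subset\mathbb R^M$.

**Theorem 3 (Exact Order).** For almost every $\zeta\in Z_+$ and almost every $\theta$ near $\theta^\circ$,

$$\lim_{k\to\infty}\big(-\log\|\Phi_0^k(\theta)-\theta^\circ\|\big)^{1/k}=\lambda_{m,T}.\tag{10}$$

*Proof.* The proof is in Appendix B. ∎

The next lemma evaluates this order.

**Lemma 2.**

1. As $T$ grows, $\lambda_{m,T}$ is nonincreasing and tends to the root $\varphi_m\in(1,2)$ of $\lambda^{m+1}=\lambda^m+\dots+\lambda+1$. In particular, $\varphi_1=(1+\sqrt5)/2$.
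2. For $T\ge2$, $\lambda_{1,T}$ is the positive root of $\lambda^T=2+\sum_{i=0}^{T-2}\lambda^i$.
3. $\lambda_{m,T}=2$ if $T<2^m$, and $\lambda_{m,T}<2$ if $T\ge2^{m+3}$.

*Proof.* 1) Monotonicity follows from $w_{n+1}\le w_n$. At $\lambda=\varphi_m$, the sequence $\bar w(j)=\sum_{i=1}^{m+1-j}\lambda^{-i}$ is a fixed point of (8), lies below $w_1$, and has $\bar w(0)=1$. Hence $\lambda_{m,T}\ge\varphi_m$. Using the second entry of the minimum $m+1$ times gives

$$w_n(0)\le\sum_{i=1}^{m+1}\lambda^{-i}w_{n-i}(0),\qquad n\ge m+2.$$

For $\lambda>\varphi_m$ the coefficients sum to less than one, so $w_n(0)\to0$.

2) At $\lambda=\lambda_{1,T}>3/2$, we have $w_n(1)=1/\lambda$ and $w_n(0)+w_n(1)\le3/\lambda<2$ for $n\le T$. Thus $w_T(0)=2\lambda^{-T}+\sum_{i=2}^T\lambda^{-i}$. This expression is below one at $\lambda=2$, so $\lambda<2$ and $w_T(0)=1$.

3) Take $\lambda=2$ and $v_n(j)=m+1-2w_{n+1}(j)$. Then $v_0(j)=j$, $v_n(m+1)=m+1$, and

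$$v_{n+1}(j)=\max\{j,\ \tfrac12v_n(0)+\tfrac12v_n(j+1)\},\qquad j\le m.$$

The order is $2$ exactly when $v_{T-1}(0)\le m-1$. Induction and concavity of the logarithm give $v_n(j)\le\log_2(2^j+n/2)$, which proves the first claim.

For the second claim, note that $v_n(0)$ is the value of a capped version of Starr's stopping problem [15]. A fair coin is tossed at most $n$ times, and stopping pays the length of the current run of heads. A run of length $l$ takes $2^{l+1}-2$ tosses on average, so a block of $2^{l+2}$ tosses lacks one with probability below $1/2$.

Use successive blocks with $l=m,m-1,\dots,1$, and stop in block $l$ once the run has length at least $l$. This takes fewer than $2^{m+3}$ tosses. Its expected payoff is at least $m-\sum_{i=1}^m2^{-i}>m-1$. ∎

**Corollary 1 (From Theorem 3 and Lemma 2).** For generic polynomial problems, the least policy degree that gives order two is $\log_2T+O(1)$, regardless of the state and input dimensions.

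We now return to the noisy iteration.

**Theorem 4 (Convergence under Small Noise).** Under Assumptions 1–3, let $\lambda=\lambda_{m,T}$. There is a neighbourhood $\mathcal B$ of $\theta^\circ$, independent of $\sigma$, such that the following hold for small $\sigma>0$.

1. From every $\theta_0\in\mathcal B$, iteration (3) converges to the same strict local minimizer $\theta^\sigma=\theta^\circ+O(\sigma^2)$ of $J$.
2. For each fixed $\nu>0$, the accuracy $\|\theta_k-\theta^\sigma\|\le\sigma^\nu$ is reached within $\log_\lambda\log(1/\sigma)+O(1)$ iterations. If $\theta_0$ satisfies (10), at least $(1-o(1))\log_\lambda\log(1/\sigma)$ iterations are needed.
3. The spectral radius of $D\Phi_\sigma(\theta^\sigma)$ is $\kappa\sigma^m+O(\sigma^{m+1})$, with $\kappa$ given by (11). Moreover, $\kappa>0$ if, for some $t\le T-2$ and some $v$,
$$D^{m+1}(\pi^\circ_{t+1}-\pi^\star_{t+1})(x_{t+1}^\star)[B_t^\star v,\cdot,\dots,\cdot]\ne0.$$

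*Proof.* Choose $n$ with $\lambda^n\ge2(m+1)$. By (9), $D\Phi_0(\theta^\circ)^n=0$, so $\|D\Phi_0(\theta^\circ)\|\le1/4$ in a suitable norm. Theorem 1 gives $\Phi_\sigma-\Phi_0=O(\sigma^2)$ in $C^1$. Hence $\Phi_\sigma$ is a $\frac12$-contraction of a fixed small ball $\mathcal B$ into itself. Its fixed point $\theta^\sigma=\theta^\circ+O(\sigma^2)$ is stationary for $J$ and smooth in $\sigma$. Also $\Phi_\sigma^k-\Phi_0^k=O(\sigma^2)$ uniformly in $k$.

By (9), the error is therefore $O(\sigma^2)$ after $\log_\lambda\log(1/\sigma)+O(1)$ steps. At that distance $D(\Phi_\sigma^n)=O(\sigma^2)$, so every further $n$ steps multiply the error by $O(\sigma^2)$. Conversely, accuracy $\sigma^\nu$ at step $k$ implies $\|\Phi_0^k(\theta_0)-\theta^\circ\|=O(\sigma^{\min(\nu,2)})$, and (10) gives the lower bound. This proves statement 2.

At $\theta^\sigma$ the step (7) vanishes. Hence $g_t(s_t)=\sigma^{m+1}\eta_t$, where $\eta_t=R_t+G_t\tilde u_t$ is tame. At $\sigma=0$, (5) shows that $\eta_t$ is a polynomial in $z_t$ of degree at most $m+1$. Its part of degree $m+1$ is

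$$\frac1{(m+1)!}\,G_t^\star D^{m+1}(\pi_t^\circ-\pi_t^\star)(x_t^\star)[z_t,\dots,z_t].$$

Since $\nabla J=0$, this polynomial is orthogonal to all polynomials of degree at most $m$ under the law of $z_t$. These two properties determine it.

Now $D\Phi_\sigma(\theta^\sigma)=-H^{-1}\Lambda$, whose spectral radius is $\max_{\delta\neq0}|\Lambda[\delta,\delta]|/H[\delta,\delta]$. Substituting $\delta=Sp$ in (2) gives the expansion in statement 3, with

$$\kappa=\max_{0\ne p\in\mathcal P}\frac{2\left|\sum_{t<\tau}\mathbb E\big[(\xi_{t+1}^\top B_t^\star p_t(z_t))\,(p_\tau(z_\tau)^\top\eta_\tau(z_\tau))\big]\right|}{\sum_t\mathbb E[p_t(z_t)^\top G_t^\star p_t(z_t)]}.\tag{11}$$

In particular $H+\Lambda\succ0$ at $\theta^\sigma$, which completes statement 1.

For positivity, let $b=B_t^\star v$. Take $p_t=v$, $p_{t+1}=\partial_b\eta_{t+1}$, and all other components zero. Gaussian integration by parts and orthogonality reduce the sum in the numerator to

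$$\mathbb E\big[\partial_b\big((\partial_b\eta_{t+1})^\top\eta_{t+1}\big)\big]=\mathbb E|\partial_b\eta_{t+1}|^2>0.\qquad∎$$

One might expect that adding the omitted term $\Lambda$ would help. The next theorem shows that Newton's method is not even defined throughout a neighbourhood independent of $\sigma$.

**Theorem 5 (Singularity of the Exact Hessian).** Under Assumptions 1–3, suppose that $B_t^\star\ne0$ for some $t\le T-2$. For all small $\sigma>0$, the matrix $\nabla^2J$ is singular at a point within distance $O(\sigma)$ of $\theta^\sigma$.

*Proof.* Choose $v$ with $b=B_t^\star v\ne0$, and fix $\mu>0$. In the coordinates $c$ of Appendix A, take the policy with $c_{t+1,0}=\sigma\mu v$ and all other coordinates zero.

Without noise, (4) gives $g_{t+1}(x_{t+1})=G_{t+1}^\star c_{t+1,0}+O(\|c\|^2)$. Moreover, $Dg_{t+1}(x_{t+1}^\star)=0$ at $\pi^\circ$ by (5), and $Q_{t+1}$ is even in $\sigma$ for a fixed policy. Hence $g_{t+1}(s_{t+1})-\sigma\mu G_{t+1}^\star v$ is $\sigma^2$ times a tame function.

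Take $p_t=v$, $p_{t+1}(z)=-(b^\top z)v$, and all other components zero. As $\sigma\to0$,

$$\Lambda[Sp,Sp]\to-2\mu|b|^2\,v^\top G_{t+1}^\star v,$$

while the limit of $H[Sp,Sp]$ does not depend on $\mu$. For a large fixed $\mu$, the exact Hessian therefore has a negative direction at this policy. It is positive definite at $\theta^\sigma$, so it is singular somewhere on the segment between them. ∎

## IV. ANALYTICAL EXAMPLE

Consider the scalar problem

$$f_t(s,a)=s-(a+s^{m+1}),\qquad \ell_t(s,a)=\tfrac12(a+s^{m+1})^2,\qquad x_0=0,\tag{12}$$

with polynomial policies of degree at most $m$. The optimal policy $\pi_t^\star=-s^{m+1}$ is outside the class. Here $\pi^\circ=0$, $V_t^\star=0$, $G_t^\star=1$ and $B_t^\star=-1$.

Take $m=1$, $T=2$ and $\sigma=0$. Let $\alpha_k$ be the first action at iteration $k$, so that $x_1=-\alpha_k$. For $k\ge1$, rule (6) makes $\pi_1$ the tangent to $-s^2$ at $-\alpha_{k-1}$. Then $V_1(s)=\frac12(s+\alpha_{k-1})^4$, and with $h_k=\alpha_{k-1}-\alpha_k$,

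$$\alpha_{k+1}=\frac{2h_k^3+6h_k^2\alpha_k}{1+6h_k^2}.$$

The leading term is $2\alpha_{k-1}^3$. The error is cubed every two steps, in agreement with $\lambda_{1,2}=\sqrt3$.

With noise, the limiting variables in (11) are $z_0=\xi_0$, $z_1=\xi_0+\xi_1$ and $\eta_1(z)=z^2-2$. In the orthonormal bases $\{1,z_0\}$ and $\{1,z_1/\sqrt2\}$, the form $\mathbb E[\xi_1p_0p_1\eta_1]$ has the matrix

$$\begin{pmatrix}0&2\sqrt2\\2&0\end{pmatrix}.$$

The final linear factor is thus $2\sqrt2\,\sigma+O(\sigma^2)$.

For other horizons, (8) gives the following values of $\lambda_{m,T}$.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $T\to\infty$ |
|---|---|---|---|---|---|---|
| $m=1$ | 2 | 1.732 | 1.672 | 1.647 | 1.635 | 1.618 |
| $m=2$ | 2 | 2 | 2 | 2 | 1.956 | 1.839 |

## V. CONCLUSION

In this work, we showed that small noise can replace richness in the Quasi-Newton iteration, at the price of the order $\lambda_{m,T}$ and a final linear factor $O(\sigma^m)$. The order is generically exact, and the approximate Hessian keeps a fixed region of convergence in which the exact Hessian becomes singular. The results are local, they use exact expectations and a linear parametrization, and their constants may depend on the horizon. Nonlinear parametrizations and the infinite-horizon problem are left for future work.

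## APPENDIX

### A. Proof of Theorem 2

Throughout, $\sigma=0$, $\lambda=\lambda_{m,T}$, and $\omega_t$ is as in Lemma 1. Define

$$c_{t,j}=D^je_t(x_t)/j!,\qquad 0\le t<T,\quad 0\le j\le m.$$

These are smooth local coordinates centred at $\theta^\circ$. Indeed, $c$ determines the trajectory through $x_{t+1}=f_t(x_t,\pi_t^\star(x_t)+c_{t,0})$, and then the policy through its jet. Using maximum norms, put

$$\epsilon=N(c)=\max_{t,j}|c_{t,j}|^{1/\omega_t(j)}.$$

Then $D^je_t(x_t)=O(\epsilon^{\omega_t(j)})$ for every fixed $j$, and $x_t-x_t^\star=O(\epsilon)$.

By (4), $W_{t+1}$ is a sum of the functions $A_\tau(\cdot,e_\tau)$, $\tau>t$, composed with smooth maps that send $x_{t+1}$ to $x_\tau$. Each $A_\tau$ is a quadratic form in $e_\tau$ with smooth coefficients. So $D^iW_{t+1}(x_{t+1})$ is bounded by a constant times a sum of products $|D^ae_\tau(x_\tau)||D^be_\tau(x_\tau)|$ with $a+b\le i$. For $a+b\le m+1$, concavity gives $\omega_\tau(a)+\omega_\tau(b)\ge\omega_\tau(0)+\omega_\tau(a+b)$. Therefore

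$$D^iW_{t+1}(x_{t+1})=O\big(\epsilon^{\omega_{t+1}(0)+\omega_{t+1}(i)}\big),\qquad i\le m+1,\quad t\le T-2.\tag{A.1}$$

Let $r_t=e_t-G_t^{-1}g_t$. Differentiating the second identity in (4) with respect to the action yields

$$G_tr_t=\big[\nabla_e^2A_t\,e_t-\nabla_eA_t\big]+L_t\,(\nabla W_{t+1}\circ F_t)+B_t^\top(\nabla^2W_{t+1}\circ F_t)B_te_t,\tag{A.2}$$

where the matrix $L_t$ is smooth in $(\theta,s)$. For $t=T-1$ only the bracket is present. We claim that

$$D^jr_t(x_t)=O(\epsilon^{\lambda\omega_t(j)}),\qquad j\le m.\tag{A.3}$$

The derivatives of $G_t^{-1}$ are bounded and $\omega_t$ decreases in $j$. It therefore suffices to bound the $j$-th derivative of the right side of (A.2). There are three kinds of terms.

- The bracket is a quadratic form in $e_t$ with smooth coefficients. It contributes $O(\epsilon^{2\omega_t(j)})$, and $\lambda\le2$.
- Terms containing $D^iW_{t+1}$ with $i\le j+1$ have exponent at least $\omega_{t+1}(0)+\omega_{t+1}(j+1)\ge\lambda\omega_t(j)$, by (A.1) and (8).
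- The remaining term is $O(|c_{t,0}||D^{j+2}W_{t+1}|)$. For $j<m$, its exponent is at least $2\omega_t(0)\ge\lambda\omega_t(j)$ by (A.1). For $j=m$, it is at least $\omega_t(0)\ge1=\lambda\omega_t(m)$.

This proves (A.3).

By (6), $e_t^+=\pi_t^+-\pi_t^\star$ has the same jet at $x_t$ as $r_t$, and its derivative of order $m+1$ is locally bounded. For $h=O(\epsilon)$, Taylor's formula gives

$$D^je_t^+(x_t+h)=O\Big(\sum_{i=j}^{m+1}\epsilon^{\lambda\omega_t(i)+i-j}\Big)=O(\epsilon^{\lambda\omega_t(j)}),\tag{A.4}$$

because the decrements of $\lambda\omega_t$ are at most one.

The new nominal trajectory starts at $x_0$. Induction on $t$, using (A.4) with $j=0$, shows that $x_t^+-x_t^\star=O(\epsilon)$. We may thus take $h=x_t^+-x_t$ in (A.4), which gives

$$N(c^+)\le C\,N(c)^\lambda.\tag{A.5}$$

The weights lie in $[1/\lambda,(m+1)/\lambda]$, so $\|c\|^\lambda\le N(c)\le\|c\|^{\lambda/(m+1)}$ for $\|c\|\le1$. Iterating (A.5) now gives (9). ∎

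### B. Proof of Theorem 3

We find one problem in which the leading terms cannot cancel, and then extend the conclusion to almost every problem. The use of weighted orders and plurisubharmonic functions to measure attraction follows the work of Favre and Jonsson on two-dimensional maps [16]. Let $\Psi$ denote the map $c\mapsto c^+$.

**Step 1: Complex coefficients.** Let $Z\subset\mathbb C^M$ be the set where, for every $t$, the open-loop Hessian block of $(a_t,\dots,a_{T-1})$ is nonsingular. It contains $Z_+$, and it is connected because its complement is an algebraic hypersurface.

By the holomorphic implicit function theorem, $\Psi$ is holomorphic in $(\zeta,c)$ near $Z\times\{0\}$. Appendix A uses the invertibility of $G_t^\star$ but not its sign. Hence (A.5) holds for complex data, locally uniformly in $\zeta$.

Each point of $Z$ is thus the centre of a ball $\mathcal D$ such that, for some $\epsilon<1$, the map $\Psi$ is holomorphic on $\mathcal D\times\{N<\epsilon\}$ and preserves the second factor. The definitions agree on overlaps, which are convex and meet $\{c=0\}$. The union $\Omega$ of these products is connected. On $\Omega$, the functions

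$$\psi_k=\lambda^{-k}\log\|\Psi^k\|$$

are plurisubharmonic and nonpositive.

**Step 2: One problem without cancellation.** We show that, for one $\zeta_1\in Z_+$ and every $k$, some component of $\Psi^k$ has a nonzero integer Taylor coefficient of degree at most $\lambda^{k+1}$.

It suffices to treat $n_s=n_a=1$. Extra states with zero dynamics and extra inputs with costs $a_i^2/2$ leave the scalar iteration unchanged on an invariant coordinate subspace.

If $\lambda=2$, take $f_t=0$ and $\ell_t=a^2/2+a^3/3$. Then $c_{0,0}^+=c_{0,0}^2/(1+2c_{0,0})$, whose $k$-th iterate starts with $c_{0,0}^{2^k}$.

If $\lambda<2$, then $T\ge2$, and we take problem (12). Here $x_{t+1}=x_t-c_{t,0}$. Define

$$E_t(y)=e_t(x_t+y)=\sum_{j=0}^mc_{t,j}y^j+y^{m+1},\qquad \chi_t(y)=y-E_t(y)+c_{t,0},\qquad U_t(y)=V_t'(x_t+y).$$

With $U_T=0$, the Bellman equation gives

$$U_t=E_tE_t'+\chi_t'\cdot(U_{t+1}\circ\chi_t),\qquad r_t(x_t+y)=\frac{U_{t+1}\circ\chi_t+E_t\cdot(U_{t+1}'\circ\chi_t)}{1+U_{t+1}'\circ\chi_t}.\tag{B.1}$$

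Write $[y^j]$ for the coefficient of $y^j$. Put $r_{t,j}=[y^j]r_t(x_t+y)$ for $j\le m$, and set $r_{t,m+1}=1$. Since $e_t^+$ is monic of degree $m+1$,

$$c_{t,j}^+=\sum_{i=j}^{m+1}\binom ij r_{t,i}\,h_t^{i-j},\qquad h_t=x_t^+-x_t=\sum_{\tau<t}(c_{\tau,0}-c_{\tau,0}^+).\tag{B.2}$$

At $c=0$ we have $U_t=O(y^{2m+1})$, so the denominator in (B.1) has constant term one. All the coefficients above are therefore power series in $c$ with integer coefficients.

Give $c_{t,j}$ the weight $\omega_t(j)$, and give a series the least weight of its monomials. Fix $t\le T-2$ and put $\beta_j=\omega_{t+1}(0)+\omega_{t+1}(j+1)$ for $j\le m$. These numbers decrease strictly in $j$, and $\beta_j\ge\lambda\omega_t(j)$.

For $\tau>t$, Lemma 1 shows that $[y^j]E_\tau E_\tau'$ has weight at least $\beta_j$. Moreover, $[y^j](\chi_\tau'\cdot(U_{\tau+1}\circ\chi_\tau))$ equals $(1-c_{\tau,1})^{j+1}[y^j]U_{\tau+1}$ plus multiples of lower coefficients of $U_{\tau+1}$. Backward induction gives

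$$[y^j]U_{t+1}=[y^j]\sum_{\tau>t}E_\tau E_\tau'+(\text{weight}>\beta_j).$$

By (B.1), the difference $r_{t,j}-[y^j]U_{t+1}$ is a sum of three kinds of terms.

- Multiples of $[y^i]U_{t+1}$ with $i<j$. These have weight above $\beta_j$.
- Products of $[y^j]U_{t+1}$ with series that vanish at $c=0$. These also have weight above $\beta_j$.
- Multiples of $c_{t,0}[y^{j+1}]U_{t+1}$. For $j<m$, their weight is at least $2\omega_t(0)>\lambda\omega_t(j)$. For $j=m$, it exceeds $\omega_t(0)\ge\lambda\omega_t(m)$, since $[y^{m+1}]U_{t+1}$ vanishes at $c=0$.

Thus $r_{t,j}$ equals $[y^j]\sum_{\tau>t}E_\tau E_\tau'$ up to terms of weight above $\lambda\omega_t(j)$. This also holds for $t=T-1$, where both vanish.

Insert this in (B.2) and use induction on $t$. The terms $c_{\tau,0}^+$ in $h_t$ have weight at least $\lambda>1$, and $\lambda\omega_t(i)+i-j\ge\lambda\omega_t(j)$. We obtain

$$c_{t,j}^+=P_{t,j}(c)+(\text{weight}>\lambda\omega_t(j)),$$

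where $P_{t,j}$ has nonnegative coefficients and all its monomials have weight $\lambda\omega_t(j)$.

Recall that $\omega_0(0)=1$. For $t\ge1$, the polynomial $P_{t,j}$ contains $c_{0,0}^{m+1-j}$ if $\lambda\omega_t(j)=m+1-j$. Otherwise, by (8), it contains $c_{t+1,0}c_{t+1,j+1}$, where $c_{t+1,m+1}=1$. Also $P_{0,0}$ contains $c_{1,0}c_{1,1}$, because $\lambda\omega_0(0)<2\le m+1$.

Consequently, $P$ preserves the set of nonnegative $c$ with $c_{0,0}>0$ and $c_{t,j}>0$ for all $t\ge1$ and all $j$. So $(P^k)_{0,0}\ne0$. This polynomial is the part of $(\Psi^k)_{0,0}$ of weight $\lambda^k$. Every variable has weight at least $1/\lambda$, so its monomials have degree at most $\lambda^{k+1}$, as required.

In both cases, Cauchy's inequality gives, for a fixed small $\varrho\in(0,1)$,

$$\sup_{\|c\|\le\varrho}\psi_k(\zeta_1,c)\ge\lambda\log\varrho\qquad\text{for all }k.\tag{B.3}$$

**Step 3: Almost every real problem.** We use the following compactness theorem [17, Theorem 4.1.9]. A sequence of subharmonic functions on a connected open set, locally uniformly bounded above, either tends to $-\infty$ uniformly on compact sets or has a subsequence that converges in $L^1_{\rm loc}$. By (B.3), the first alternative fails for every subsequence of $(\psi_k)$. Hence $(\psi_k)$ is bounded in $L^1_{\rm loc}(\Omega)$.

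Fix a real point of $\Omega$ and a closed polydisc in $\Omega$ of radius $2\delta$ around it. Choose a closed ball $K$ inside the product of the open upper half-discs. The $L^1$ bound provides points $y_k\in K$ with $\psi_k(y_k)\ge-C$.

Apply the sub-mean inequality on each half-disc in turn. This gives $\psi_k(y_k)\le\int\psi_k\,d\mu_k$, where $\mu_k$ is the product of the harmonic measures seen from $y_k$. On the real cube of half-width $\delta$, the measure $\mu_k$ dominates a fixed positive multiple of Lebesgue measure, because $K$ is compact. Since $\psi_k\le0$, the integrals of $|\psi_k|$ over that cube are bounded uniformly in $k$.

It follows that $\sum_kk^{-2}|\psi_k|<\infty$ at almost every real point of $\Omega$. At such a point,

$$-\log\|\Psi^k(c)\|=O(k^2\lambda^k).$$

Together with (9) and Fubini's theorem, this proves (10). ∎
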